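# A root law for auxiliary branching variables in nonconvex two-stage problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how far the growth of a single branch-and-bound (B&B) tree with the number of scenarios $N_s$ can be reduced by adding variables to branch on. The scenario relaxations are fixed, convex and inclusion monotone. An auxiliary variable may be any continuous function of the original variables and the relaxed scenario costs, and its definition is enforced exactly. We prove that a tree with $k$ auxiliary variables has at least $M^{1/(k+1)}$ leaves, where $M$ is the least number of fathomable boxes that cover the domain. For replicated scenarios with first-order accurate bounds and a second-stage relaxation gap above a fixed tolerance, the logarithm of the smallest tree size is $\Theta(N_s/(k+1)+\log N_s)$. In this setting, polynomial size requires $\Omega(N_s/\log N_s)$ auxiliary variables, and one cost variable per scenario gives linear size. The construction needs only the linear subproblems of the algorithm MUSE-BB. If the limit $k$ applies to each root-to-leaf path, all results hold with $2^k$ in place of $k+1$. For one test problem we obtain the smallest tree size exactly, and for another the exact exponent of the cluster effect.

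**Keywords** Two-stage stochastic programming · Decomposition · Auxiliary variables · Tree size · Clustering

**List of symbols**

| Symbol | Meaning |
|---|---|
| $x,\ y_s,\ v_s$ | First-stage variables, second-stage variables, relaxed scenario cost |
| $R_s,\ \underline f_s$ | Scenario relaxation and scenario lower bound |
| $K(B)$ | Relaxed points that prevent fathoming of the box $B$ |
| $B^n,\ A^n$ | Box and auxiliary region of node $n$ |
| $L_k,\ L_k^{\mathrm{loc}}$ | Least number of leaves with $k$ auxiliary variables per tree, per path |

## 1 Introduction

The scenarios of a two-stage problem become independent once the first-stage decisions are fixed. A single B&B tree makes poor use of this independence. Each leaf specifies a subdomain for every scenario, so the numbers of subdomains needed by the individual scenarios tend to multiply. We study how many additional branching variables are needed to turn this product into a sum.

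### 1.1 Problem formulation and notation

We consider

$$
f^*:=\min_{x\in\mathcal X,\ y_s\in\mathcal Y_s}\ \sum_{s\in\mathcal S}w_sf_s(x,y_s)\quad\text{s.t.}\quad g_s(x,y_s)\le 0\quad\forall s\in\mathcal S. \tag{DE}
$$

Here $\mathcal S=\{1,\dots,N_s\}$, and the weights $w_s$ are positive and sum to one. The domains $\mathcal X\subset\mathbb R^{N_x}$ and $\mathcal Y_s\subset\mathbb R^{N_y}$ are boxes, with $N_y\ge1$. First-stage costs and constraints are included in $f_s$ and in the vector $g_s$. All functions are continuous, and DE is feasible.

Boxes are nonempty, compact and possibly degenerate, and $\mathrm W(B)$ is the length of the longest edge of $B$. We write $\mathcal Y=\prod_s\mathcal Y_s$ and $\mathcal Z=\mathcal X\times\mathcal Y$. For a box $B=X\times\prod_sY_s$ we put $B_s=X\times Y_s$. The absolute optimality tolerance is $\varepsilon>0$.

### 1.2 Literature overview

Projection-based algorithms [2–4] branch on $x$ and solve nonconvex scenario problems globally at the nodes. Their convergence order is analyzed in [5], and [6] gives an average-case tree-size bound for first-stage branching on binary packing problems. Langiu, Dahmen, Bongartz and Mitsos [1] introduced MUSE-BB, which branches on both stages in one tree and obtains its lower bounds from linear scenario subproblems. Analyses of the cluster effect [7, 8] estimate the number of boxes that such a search retains near a minimizer.

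Lower bounds valid for all trees are mainly known in integer programming, where they extend to general linear disjunctions [9]. The closest trade-off is that of Basu et al. [10]: on a variant of Jeroslow's instance with $n$ variables, disjunctions with at most $\sigma\le\lfloor n/2\rfloor$ nonzero coefficients require $\Omega(2^{n/(2\sigma)})$ nodes. This restricts the sparsity of the branching directions. We restrict their number and allow them to be dense and nonlinear. Dash et al. [11] show that added binary variables can make trees much smaller. We know of no earlier tight bound in terms of the number of added continuous variables.

Our construction combines established ideas. Separate or grouped cost variables reduce the number of cuts in multicut Benders decomposition [12, 13] and in polyhedral outer approximation [14]. Establishing an inequality by branching on it and refuting one child is the device by which stabbing planes simulate cutting planes [15]. AND/OR search [16] adds the efforts of independent subproblems by introducing a second kind of node.

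### 1.3 Challenges of single-tree algorithms

The authors of [1] observe superlinear growth with $N_s$ and expect exponential growth in the worst case. They ask whether it can be avoided without returning to the existing projection-based algorithms. They also sketch a nested scheme with a separate tree for each scenario, whose node count appears to be linear in $N_s$ [1, Sects. 3.2 and 7].

This leaves open what one tree can achieve. A higher convergence order does not suffice, as Example 2 will show. A lower bound for ordinary variable branching would not settle the matter either, since a modeler can introduce further variables, such as the cost of a group of scenarios.

### 1.4 A trade-off between variables and tree size

We answer the question for tree size, with the convex scenario relaxations held fixed. Branching on $k$ group costs allows $k+1$ groups of scenarios to be treated separately within one tree (Theorem 1). Our main result is the converse: no choice of $k$ continuous functions gains more than a $(k+1)$-th root over the best cover by ordinary boxes (Theorem 2). A refinement (Theorem 3) gives the scaling law for replicated scenarios stated in the abstract (Corollary 1). On a problem with a dead band, the upper and lower bounds coincide for all $N_s$ and $k$ (Theorem 4).

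Sections 2 and 3 define the bounding and branching operations. Section 4 gives the construction, and Sect. 5 proves the lower bounds. Section 6 treats three test problems, and Sect. 7 concludes.

## 2 Decomposable bounding subproblems

**Assumption 1** (*convex, monotone relaxations*) For each $s$ and each box $D\subset\mathcal X\times\mathcal Y_s$, a compact convex set $R_s(D)\subset D\times\mathbb R$ is given such that

1. $(z,f_s(z))\in R_s(D)$ whenever $z\in D$ and $g_s(z)\le0$;
2. $R_s(D')\subset R_s(D)$ whenever $D'\subset D$.

This assumption is in force throughout. The standard example is

$$
R_s(D)=\{(z,v):z\in D,\ g_s^{\mathrm{cv}}(z)\le0,\ f_s^{\mathrm{cv}}(z)\le v\le f_s^{\mathrm{cc}}(z)\}, \tag{1}
$$

with inclusion monotone McCormick relaxations on $D$ [17].

We collect the variables and relaxed costs in $\xi=(x,y,v)$. For $G\subset\mathcal S$, let $t_G(\xi):=\sum_{s\in G}w_sv_s$. The points that prevent fathoming of a box $B\subset\mathcal Z$ form the set

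$$
K(B):=\{\xi:(x,y_s,v_s)\in R_s(B_s)\ \forall s,\quad t_{\mathcal S}(\xi)\le f^*-\varepsilon\}.
$$

It is compact and convex, and $K(B')\subset K(B)$ for $B'\subset B$.

This definition uses the best possible incumbent and the same $x$ in all scenarios. Linearizing the relaxations, or dropping or dualizing the nonanticipativity constraints, can only weaken the test $K(B)=\emptyset$. Our lower bounds therefore apply to these variants too. The construction, in contrast, needs only one number from each scenario.

**Assumption 2** (*first-order accurate scenario bounds*) Bounds $\underline f_s(D)\le\min\{v:(z,v)\in R_s(D)\}$ are available, where $\min\emptyset=+\infty$. There is a constant $C>0$ such that $\underline f_s(D)<+\infty$ implies, componentwise,

$$
f_s(z')\le\underline f_s(D)+C\,\mathrm W(D),\qquad g_s(z')\le C\,\mathrm W(D)\qquad\forall z'\in D.
$$

MUSE-BB solves the linear program (LP) in which each convex relaxation in (1) is replaced by a subtangent at the midpoint $\mu$ of $D$. Its value satisfies Assumption 2 under Assumptions 1–3 of [1], namely Lipschitz functions, first-order pointwise convergent relaxations and uniformly bounded subgradients. Indeed, let $\psi$ be the objective or a constraint, $d$ the chosen subgradient, and $z$ the LP solution. Then $\psi(z')$ exceeds the subtangent at $z$ by

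$$
[\psi(z')-\psi(\mu)]+[\psi(\mu)-\psi^{\mathrm{cv}}(\mu)]-d^{\mathsf T}(z-\mu)=O(\mathrm W(D)).
$$

## 3 Branching on auxiliary variables

An *auxiliary variable* is a continuous real function $\varphi(\xi)$. It may be nonconvex, involve all scenarios, and be chosen with full knowledge of the instance.

**Definition 1** (*certificate*) A node $n$ consists of a box $B^n$ and a closed set $A^n$ of points $\xi$. At the root, these are $\mathcal Z$ and the whole space. There are two kinds of branching:

1. A *box branching* bisects $B^n$ along one coordinate, at any point.
2. An *auxiliary branching* $(\varphi,\tau)$ intersects $A^n$ with $\{\varphi\le\tau\}$ in one child and with $\{\varphi\ge\tau\}$ in the other.

A node is *fathomed* if $K(B^n)\cap A^n=\emptyset$. A *certificate* is a finite tree whose leaves are all fathomed.

The auxiliary inequalities are thus enforced without relaxation. They restrict the relaxed points, but they do not change the maps $R_s$.

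**Definition 2** (*tree size*) $L_k$ is the least number of leaves of a certificate that uses at most $k$ distinct auxiliary variables. $L_k^{\mathrm{loc}}$ is the least number if at most $k$ distinct auxiliary variables occur on each root-to-leaf path.

The first quantity describes a reformulation chosen before the search. The second allows new variables to be introduced inside subtrees. To treat both at once, we write

$$
(L,q)=(L_k,\ k+1)\qquad\text{or}\qquad(L,q)=(L_k^{\mathrm{loc}},\ 2^k). \tag{2}
$$

Every statement about $L$ and $q$ holds for both choices.

We regard a multisection as a sequence of bisections. All its children count, even if their bounds are assembled from shared subproblems. Range reduction is discussed in Remark 2.

## 4 Proposed construction

Fix a box $X\subset\mathcal X$. For each $s$, partition $\mathcal Y_s$ into $b_s$ cells by successive bisections. Let $\lambda_s$ be the minimum of $\underline f_s(X\times Y)$ over these cells $Y$, and put $\lambda(G)=\sum_{s\in G}w_s\lambda_s$. Suppose that

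$$
\lambda(\mathcal S)>f^*-\varepsilon. \tag{3}
$$

Infinite values $\lambda_s$ are replaced by finite ones large enough to preserve (3).

Partition $\mathcal S$ into nonempty groups $G_1,\dots,G_j$. Algorithm 1 is started at the node with box $X\times\mathcal Y$, with $G=\mathcal S$ and any $\theta\in[f^*-\varepsilon,\lambda(\mathcal S))$.

> **Algorithm 1:** `close`$(n,G,\theta)$
>
> 1. If $G$ is a single group, branch $n$ into all combinations of cells of the scenarios in $G$, and return.
> 2. Split $G$ into unions of groups $G'$ and $G''$ whose numbers of groups differ by at most one.
> 3. Set $\sigma=\lambda(G)-\theta$, $\ \theta'=\lambda(G')-\sigma/2$ and $\theta''=\lambda(G'')-\sigma/2$.
> 4. Branch on $(t_{G'},\theta')$, giving a lower child $n'$ and an upper child $n''$.
> 5. Call `close`$(n',G',\theta')$ and `close`$(n'',G'',\theta'')$.

**Lemma 1** (grouping) *Under Assumption 2 and (3), Algorithm 1 produces $\sum_{i=1}^j\prod_{s\in G_i}b_s$ leaves, all fathomed. It uses $j-1$ auxiliary variables, which do not depend on $X$, and at most $\lceil\log_2j\rceil$ on each path.*

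*Proof* We claim that every call satisfies $\theta<\lambda(G)$, and $t_G\le\theta$ on $K(B^n)\cap A^n$. This holds initially. Since $\sigma>0$, we have $\theta'<\lambda(G')$ and $\theta''<\lambda(G'')$. In the lower child, $t_{G'}\le\theta'$. In the upper child, $t_{G''}=t_G-t_{G'}\le\theta-\theta'=\theta''$. This proves the claim.

For a leaf $n$ created in Line 1, a point of $K(B^n)\cap A^n$ would satisfy $v_s\ge\lambda_s$ for all $s\in G$. This gives $t_G\ge\lambda(G)>\theta$, a contradiction. The counts follow because the recursion is a balanced binary tree with $j$ terminal calls. □

Let $f^*_\delta$ be the optimal value of DE with all constraints relaxed to $g_s\le\delta$. By compactness and continuity, $f^*_\delta\to f^*$ as $\delta\downarrow0$. Choose $\delta>0$ with $f^*_\delta-\delta>f^*-\varepsilon$. Bisect $\mathcal X$ into $a$ cells, and each $\mathcal Y_s$ into at most $b$ cells, all of width at most $\delta/C$.

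**Theorem 1** (upper bound) *Under Assumptions 1 and 2,*

$$
L\le a\,\min\{q,N_s\}\;b^{\lceil N_s/q\rceil}.
$$

*Such a certificate can be constructed from at most $abN_s$ scenario bounds.*

*Proof* Branch on $x$ to obtain the $a$ cells. We verify (3) for each cell $X$. It is clear if some $\lambda_s$ is infinite. Otherwise choose $x\in X$ and, for each $s$, a point $y_s$ in a cell attaining $\lambda_s$. Assumption 2 gives $g_s(x,y_s)\le\delta$ and $f_s(x,y_s)\le\lambda_s+\delta$. Hence $\lambda(\mathcal S)\ge f^*_\delta-\delta>f^*-\varepsilon$.

Now apply Lemma 1 in every cell with the same $j=\min\{q,N_s\}$ groups, each of size at most $\lceil N_s/q\rceil$. □

With singleton groups there are at most $abN_s$ leaves. If Line 2 instead splits off one scenario at a time, the count is unchanged, and the auxiliary variables are the individual costs $w_sv_s$. One additional second-stage variable per scenario therefore suffices.

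**Remark 1** (*avoiding advance computation*) Algorithm 1 computes the $\lambda_s$ before branching, from the same kind of data as the nested scheme of [1, Sect. 3.2]. They can also be learned inside the tree. In each cell $X$, treat the scenarios in order. At the first node that reaches scenario $s$, branch into the cells of $\mathcal Y_s$, record $\lambda_s$, and pass all children on to scenario $s+1$. At later nodes, branch on $v_s$ slightly below $\lambda_s$, fathom the lower child with at most $b$ leaves, and pass the upper child on. The nodes that have passed all scenarios are fathomed by (3). At most $bN_s$ nodes reach each stage, so there are $O(ab^2N_s^2)$ leaves.

## 5 Theoretical results

The lower bounds rest on one fact. Above each point of $\mathcal Z$ there are at most $q$ leaves whose relaxations together exclude every $\xi$, without help from the auxiliary inequalities.

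### 5.1 Preliminaries

The next lemma is a form of Browder's fixed point theorem [18]. We include the proof for completeness.

**Lemma 2** (closed covers) *Let $K$ be a nonempty compact convex subset of a Euclidean space, covered by finitely many closed sets $A_i$. Let $K_i\subset K$ be convex sets with $K_i\cap A_i=\emptyset$. Then there is $\xi\in K$ with $\bigcap_{i:\,\xi\in A_i}K_i=\emptyset$.*

*Proof* Put $I(\xi)=\{i:\xi\in A_i\}$, and suppose that for every $\xi\in K$ there is a point $p(\xi)\in\bigcap_{i\in I(\xi)}K_i$. The set $U(\xi)=K\setminus\bigcup_{i\notin I(\xi)}A_i$ is a relatively open neighborhood of $\xi$, and $I(\xi')\subset I(\xi)$ for $\xi'\in U(\xi)$.

Choose a finite subcover $U(\xi_j)$ and a subordinate partition of unity $\pi_j$. Define the continuous map $\Phi:K\to K$ by $\Phi(\xi)=\sum_j\pi_j(\xi)\,p(\xi_j)$. If $i\in I(\xi)$ and $\pi_j(\xi)>0$, then $i\in I(\xi_j)$ and so $p(\xi_j)\in K_i$. By convexity, $\Phi(\xi)\in K_i$ for all $i\in I(\xi)$. By Brouwer's theorem, $\Phi$ has a fixed point. It lies in some $A_i\cap K_i$, a contradiction. □

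**Lemma 3** (few leaves suffice at each point) *Consider a certificate with at most $k$ auxiliary variables in total and $q=k+1$, or at most $k$ on each path and $q=2^k$. For every $z\in\mathcal Z$ there are distinct leaves $n_1,\dots,n_j$, with $1\le j\le q$, such that*

$$
z\in\bigcap_{i=1}^jB^{n_i}\qquad\text{and}\qquad\bigcap_{i=1}^jK(B^{n_i})=\emptyset.
$$

*Proof* We may assume that no branching $(\varphi,\tau)$ occurs twice on a path. At a repetition, one child equals its parent, so the other child's subtree can be deleted.

Descend from the root. At each box branching keep one child that contains $z$, and at each auxiliary branching keep both children. Let $I$ be the set of leaves reached. The closed sets $A^n$, $n\in I$, cover the whole space. Each is disjoint from the convex set $K^n:=K(B^n)\subset K:=K(\mathcal Z)$. If $K=\emptyset$ or $k=0$, any leaf in $I$ suffices. We exclude these cases.

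**At most $k$ variables on each path:** Lemma 2 gives a point $\xi$ such that the sets $K^n$ with $n\in I$ and $\xi\in A^n$ have empty intersection. The paths to these leaves can diverge only at branchings $(\varphi,\tau)$ with $\tau=\varphi(\xi)$. Each path contains at most one such branching per variable. Hence there are at most $2^k$ such leaves.

**At most $k$ variables in total:** Collect the variables in a continuous map $\varphi$ into $\mathbb R^k$. Then $A^n=\varphi^{-1}(T^n)$, where the sets $T^n$, $n\in I$, cover $\mathbb R^k$ and $T^n\cap\varphi(K^n)=\emptyset$. Therefore the open sets $U^n=\mathbb R^k\setminus\varphi(K^n)$ also cover $\mathbb R^k$.

Triangulate a $k$-simplex that contains $\varphi(K)$. For each vertex $i$ of the triangulation, let $V_i$ be the closed set on which the barycentric coordinate of $i$ is maximal among all vertices. These sets cover the simplex, and each point lies in at most $k+1$ of them. By the Lebesgue number lemma, each $V_i$ lies in some $U^{n(i)}$ if the triangulation is fine enough.

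Apply Lemma 2 with $A_i=\varphi^{-1}(V_i)$ and $K_i=K^{n(i)}$. It yields at most $k+1$ sets $K^{n(i)}$ with empty intersection. □

For affine $\varphi$, the second case follows from Helly's theorem in $\mathbb R^k$. The underlying Helly-type statement for continuous images is not new: see Karasev's topological central point theorem [19] and the overlap-Helly theorems of Holmsen and Hubard [20].

### 5.2 The root law

**Theorem 2** (root law) *Let $M$ be the least number of boxes $B\subset\mathcal Z$ with $K(B)=\emptyset$ that cover $\mathcal Z$. Under Assumption 1, $L\ge M^{1/q}$.*

*Proof* Take a certificate with $L$ leaves. For $z\in\mathcal Z$, let $B$ be the intersection of the boxes given by Lemma 3. Then $z\in B$, and $K(B)\subset\bigcap_iK(B^{n_i})=\emptyset$ by monotonicity. At most $L^q$ different boxes arise in this way. □

### 5.3 Scaling with $N_s$

A weighted count gives a sharper estimate. Fix $x^\circ\in\mathcal X$ and an integer $r\ge2$. For each $s$, choose a nonempty set $E_s\subset\mathcal Y_s$ of at most $r$ *test points* $e$ with $g_s(x^\circ,e)\le0$. Let $H_s$ be the smallest box containing $E_s$, and define

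$$
u_s:=\max_{e\in E_s}f_s(x^\circ,e),\qquad \ell_s:=\min\{v:(x^\circ,y_s,v)\in R_s(\{x^\circ\}\times H_s)\}.
$$

Let $m$ be the least cardinality of a set $J\subset\mathcal S$ with

$$
\sum_{s\in J}w_su_s+\sum_{s\notin J}w_s\ell_s>f^*-\varepsilon. \tag{4}
$$

The set $J=\mathcal S$ satisfies (4), so $m$ is well defined. For $\kappa>1$, put

$$
\Lambda_\kappa(m,q):=\min\Big\{\sum_{i=1}^j\kappa^{m_i}:\ 1\le j\le q,\ \ m_i\in\mathbb Z_{\ge0},\ \ \sum_{i=1}^jm_i\ge m\Big\}.
$$

**Theorem 3** (lower bound) *Under Assumption 1, $L\ge\Lambda_\kappa(m,q)$ with $\kappa=r/(r-1)$.*

*Proof* Take a certificate with $L$ leaves. Draw each $y_s$ independently and uniformly from $E_s$, and put $z=(x^\circ,y)$.

**A fixed leaf:** For a leaf $n$ with $B^n=X^n\times\prod_sY^n_s$, let $J_n=\{s:E_s\not\subset Y_s^n\}$. Each $s\in J_n$ has $\Pr(y_s\in Y_s^n)\le1-1/r$. Thus $\Pr(z\in B^n)\le\kappa^{-|J_n|}$.

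**A fixed point:** Given $z$, take $n_1,\dots,n_j$ from Lemma 3 and put $J=\bigcup_iJ_{n_i}$. We define a point $\xi$ with first-stage part $x^\circ$. For $s\in J$, use $y_s$ and its true cost $f_s(x^\circ,y_s)\le u_s$. For $s\notin J$, use a relaxed point attaining $\ell_s$.

Each scenario part of $\xi$ lies in $R_s(B_s^{n_i})$ for every $i$. For $s\in J$ this follows from Assumption 1.1. For $s\notin J$ it follows from Assumption 1.2, because $\{x^\circ\}\times H_s\subset B_s^{n_i}$. Since $\bigcap_iK(B^{n_i})=\emptyset$, we must have $t_{\mathcal S}(\xi)>f^*-\varepsilon$. So $J$ satisfies (4), and $\sum_i|J_{n_i}|\ge m$.

**Conclusion:** Combining the two steps gives

$$
L\ \ge\ \sum_n\kappa^{|J_n|}\Pr(z\in B^n)\ =\ \mathbb E\sum_{n:\,z\in B^n}\kappa^{|J_n|}\ \ge\ \Lambda_\kappa(m,q).\qquad\square
$$

**Remark 2** (*range reduction*) Suppose that a solver may also discard slabs of $B^n$ that contain the $(x,y)$-part of no point of $K(B^n)\cap A^n$. Optimization-based and duality-based bounds tightening are of this kind. The bound of Theorem 3 then holds for the number of leaves plus the number of discarded slabs. To see this, replace each slab by a compact subbox containing all values of the random point $z$ that lie in the slab. By monotonicity this subbox is a fathomed leaf, and the proof of Lemma 3 only needs $z$ to lie in one of the children.

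We now state a condition under which $m$ is proportional to $N_s$.

**Assumption 3** (*second-stage gap*) There is a point $x^\circ$ at which all scenarios are feasible and

$$
\Gamma:=f^*-\sum_sw_s\ell_s>\varepsilon,
$$

where $\ell_s$ is computed on the smallest box $H_s$ containing $\{y_s\in\mathcal Y_s:g_s(x^\circ,y_s)\le0\}$.

In other words, fixing $x$ and tightening the second-stage bounds as far as feasibility allows does not close the gap.

**Corollary 1** (scaling law) *Fix an instance and a tolerance satisfying Assumptions 1–3. Replace each scenario by $p$ copies of weight $w_s/p$, and let $N_s$ be the resulting number of scenarios. As $p\to\infty$, uniformly in $k$,*

$$
\log L_k=\Theta\Big(\frac{N_s}{k+1}+\log N_s\Big),\qquad \log L_k^{\mathrm{loc}}=\Theta\Big(\frac{N_s}{2^k}+\log N_s\Big).
$$

*Moreover, $L$ is polynomial in $N_s$ if and only if $q=\Omega(N_s/\log N_s)$, and $L=O(N_s)$ if and only if $q=\Omega(N_s)$.*

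*Proof* **Upper bound:** The scenarios decouple for fixed $x$, so replication leaves $f^*$ and $f^*_\delta$ unchanged. Thus $a$ and $b$ do not depend on $p$, and Theorem 1 gives $L\le aN_sb^{\lceil N_s/q\rceil}$.

**Lower bound:** Let $E_s$ consist of feasible points at $x^\circ$ that minimize and maximize each coordinate. Then we can take $r=2N_y$, and $H_s$ is the box of Assumption 3. Let $\Delta=\max_sw_s(u_s-\ell_s)>0$ in the original instance. After replication, adding a scenario to $J$ raises the left side of (4) by at most $\Delta/p$. Hence $m>p(\Gamma-\varepsilon)/\Delta$, and $m=\Theta(N_s)$.

By convexity, $\sum_{i\le j}\kappa^{m_i}\ge j\kappa^{m/j}$. Theorem 3 therefore gives

$$
L\ge\kappa^{m/q}\qquad\text{and}\qquad L\ge m\min_{u\ge m/q}\frac{\kappa^u}{u}\ge m\ln\kappa .
$$

These bounds prove the formulas for $\log L$ and the criterion for polynomial size. The second also shows that $L=O(N_s)$ forces $m/q$ to stay bounded. The converse follows from the upper bound. □

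The same proof applies to any family of instances in which $a$, $b$, $N_y$, $1/(\Gamma-\varepsilon)$ and $N_s\max_sw_s(u_s-\ell_s)$ are positive and uniformly bounded.

## 6 Test problems

All examples have $N_x=N_y=1$ and $w_s=1/N_s$. We use (1), where the convex relaxations retain the convex terms and replace the concave terms by secants. The upper limit on $v$ plays no role and may be taken as $\max f_s$ over the original domain. The bounds $\underline f_s$ are the midpoint LP values of MUSE-BB. Assumptions 1 and 2 hold in all three cases.

### 6.1 Exact tree sizes

**Example 1** Let $\mathcal X=[0,1]$, $\mathcal Y_s=[-2,2]$, and

$$
f_s=3x+y_s^2,\qquad g_s=1-x-|y_s|.
$$

The constraint is a dead band that can be narrowed at a first-stage cost. For fixed $x$ the optimal cost is $1+x+x^2$, so $f^*=1$.

**Theorem 4** (exact size) *In Example 1, let $0<\varepsilon<1$ and $m=\lfloor(1-\varepsilon)N_s\rfloor+1$. For all $N_s\ge1$ and $k\ge0$,*

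$$
L_k=\Lambda_2(m,k+1),\qquad L_k^{\mathrm{loc}}=\Lambda_2(m,2^k).
$$

*Proof* **Lower bound:** Take $x^\circ=0$ and $E_s=\{-1,1\}$. On $\{0\}\times[-1,1]$ the relaxed constraint reads $0\le0$, so $\ell_s=0$, while $u_s=1$. Condition (4) becomes $|J|>(1-\varepsilon)N_s$. Apply Theorem 3 with $r=2$.

**Upper bound:** Take $X=\mathcal X$, and bisect $\mathcal Y_s$ at zero for $m$ of the scenarios. On $[0,1]\times[0,2]$, the LP minimizes $3x+2y_s-1$ subject to $y_s\ge1-x$ and has value $1$. The other half is symmetric, so $\lambda_s=1$. For an unsplit scenario, the LP minimizes $3x$ and $\lambda_s=0$. Thus (3) holds.

A minimizer in the definition of $\Lambda_2(m,q)$ has positive parts $m_i$ that sum to $m$. Put $m_i$ split scenarios into $G_i$, and add all unsplit scenarios to $G_1$. Lemma 1 gives $\sum_i2^{m_i}$ leaves. □

**Table 1** Least numbers of leaves for Example 1 with $N_s=64$ and $\varepsilon=0.01$

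| $k$ | 0 | 1 | 2 | 3 | 7 | 15 | 31 |
|---|---|---|---|---|---|---|---|
| $L_k$ | $2^{64}$ | $2^{33}$ | $2^{23}$ | $2^{18}$ | $2^{11}$ | $2^{8}$ | $2^{7}$ |
| $L_k^{\mathrm{loc}}$ | $2^{64}$ | $2^{33}$ | $2^{18}$ | $2^{11}$ | $2^{7}$ | $2^{7}$ | $2^{7}$ |

By the proof of Theorem 3, a box with $K(B)=\emptyset$ contains the random point $z$ with probability at most $2^{-m}$. Hence $M=2^m$ in this example. Since $L\le q2^{\lceil m/q\rceil}\le2qM^{1/q}$, the exponent in Theorem 2 is optimal.

**Remark 3** (*continuity is necessary*) In Example 1, let $\varphi(\xi)$ be the least index $s$ with $v_s\le1-\varepsilon$. Such an index exists on $K(\mathcal Z)$; elsewhere $\varphi$ is arbitrary. Branching at half-integers gives $N_s$ nodes, one for each index. In node $s$, bisecting $\mathcal Y_s$ at zero forces $v_s\ge1$ and fathoms both children. One discontinuous variable thus gives $2N_s$ leaves, whereas one continuous variable requires at least $2^{m/2}$.

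### 6.2 A nondegenerate minimizer

**Example 2** Let $\mathcal X=\mathcal Y_s=[-1,1]$, with no constraints and

$$
f_s=x^2+(y_s-x)^2-y_s^2/4.
$$

The objective is a positive definite quadratic form, so $f^*=0$ is attained only at the origin. The pointwise relaxation error is at most $\mathrm W(D)^2/16$.

Take $x^\circ=0$ and $E_s=\{-1,1\}$. Then $u_s=3/4$ and $\ell_s=-1/4$. For $\varepsilon<1/4$, Theorem 3 gives

$$
L\ge2^{(1/4-\varepsilon)N_s/q}.
$$

For fixed $k$, exponential growth therefore persists with a unique nondegenerate minimizer, second-order relaxations and exactly enforced nonanticipativity.

### 6.3 Effect on clustering

**Example 3** Let $\mathcal X=[0,1]$ and $\mathcal Y_s=[-1,1]$, with no constraints and

$$
f_s=x+(y_s^2+1)^2-2y_s^2-1=x+y_s^4.
$$

Here $f^*=0$. Relaxing the first expression for $y_s\in[\alpha,\beta]$ gives $f_s^{\mathrm{cv}}=x+y_s^4-2(y_s-\alpha)(\beta-y_s)$.

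**Theorem 5** (cluster exponent) *In Example 3, for fixed $N_s$ and $k$,*

$$
L=\Theta\big(\varepsilon^{-\lceil N_s/q\rceil/4}\big)\qquad\text{as }\varepsilon\downarrow0.
$$

*Proof* Put $\nu=\lceil N_s/q\rceil$, and let $\varepsilon<1$.

**Lower bound:** Draw $y$ uniformly from $[-\varepsilon^{1/4},\varepsilon^{1/4}]^{N_s}$, and apply Lemma 3 to $z=(0,y)$. The resulting leaf boxes intersect in a box $B$ with $K(B)=\emptyset$. Let $[\alpha_s,\beta_s]$ be its second-stage intervals. The relaxed objective at $z$ exceeds $-\varepsilon$, and $y_s^4\le\varepsilon$, so

$$
\sum_s(y_s-\alpha_s)(\beta_s-y_s)<N_s\varepsilon.
$$

Each $y_s$ is therefore within $\sqrt{N_s\varepsilon}$ of $\alpha_s$ or $\beta_s$. Each of these numbers is an endpoint for one of the at most $q$ leaves, so one leaf accounts for at least $\nu$ coordinates.

For a fixed leaf, the probability that $\nu$ coordinates are this close to its endpoints is at most $\binom{N_s}{\nu}(2\sqrt{N_s}\,\varepsilon^{1/4})^\nu$. A union bound over the leaves gives $L=\Omega(\varepsilon^{-\nu/4})$.

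**Upper bound:** On a subinterval of $[0,1]$ with midpoint $\mu$ and width $h$, the LP value is $\mu^4-2\mu^3h-h^2/2$. It is nonnegative if $h\le\mu^2/4$. Since $\mu^4-2\mu^3h\ge-27h^4/16$, it is always at least $-5h^2/2$, and thus exceeds $-\varepsilon$ if $h\le\sqrt\varepsilon/2$.

Use cells of width at most $\sqrt\varepsilon/2$ on $[0,\varepsilon^{1/4}]$. For each $\rho=2^i\varepsilon^{1/4}<1$ with $i\ge0$, divide $[\rho,\min\{2\rho,1\}]$ into $\lceil4/\rho\rceil$ equal cells. Reflect this partition onto $[-1,0]$. It has $O(\varepsilon^{-1/4})$ cells and gives $\lambda_s>-\varepsilon$. Lemma 1, with $X=\mathcal X$ and at most $q$ groups of size at most $\nu$, gives $L=O(\varepsilon^{-\nu/4})$. □

Auxiliary variables thus reduce the cluster exponent from $N_s/4$ to as little as $1/4$, although the relaxations and their convergence order stay the same.

## 7 Summary and outlook

With fixed convex, monotone relaxations, $k$ continuous auxiliary variables gain at most a $(k+1)$-th root over the best cover by fathomable boxes. Sums of scenario costs attain this exponent on our first test problem. For the replicated families of Corollary 1, a single tree of linear size exists and can be built from the subproblems of MUSE-BB. Polynomial size requires $\Omega(N_s/\log N_s)$ variables chosen in advance, whereas $\lceil\log_2N_s\rceil$ variables per path already give linear size.

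These results concern the number of leaves. They do not bound the running time of methods that represent many leaves implicitly. They also do not cover reformulations that strengthen the scenario relaxations, global solution of nonconvex subproblems, or branchings that exploit the integrality of an auxiliary variable.

We have not tested the construction numerically. It places each branching point just below a scenario or group bound, which differs from the midpoint rule of MUSE-BB. Whether local recourse solutions predict these points well enough in practice remains to be studied.
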